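# Optimal Estimation of Integral Probability Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

An integral probability boundary (IPB) records the largest expectation under $P$ that is compatible with a given expectation under $Q$. Kulynych and Asoodeh (2026) estimate it to uniform accuracy $\varepsilon$, with confidence $1-\delta$, from $O(B^2\log(2/\delta)/\varepsilon^2)$ sampled likelihood ratios when $dP/dQ\le B$. We show that the optimal number of samples is $(1+o(1))(B-1)\log(1/\delta)/(8\varepsilon^2)$. We also remove the boundedness assumption: an estimator without tuning parameters is locally optimal, up to a universal constant, at every pair $P\ll Q$. For learnable families of VC dimension $d$, we reduce the number of samples from $Q$ from quadratic to nearly linear in $B$, and the number of optimization calls from $O(B/\varepsilon)$ to $O(\sqrt{\log B/\varepsilon})$. We determine the worst-case order of both quantities, including the logarithmic factors.

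## 1 Introduction

An audit often measures a score under one distribution $Q$ and has to draw conclusions about another distribution $P$. Kulynych and Asoodeh (2026), henceforth KA, describe what can be concluded by the *tight IPB* of a function family $\mathcal F$:
$$g(\alpha)\triangleq\sup\{\mathbb E_P[f]\mid f\in\mathcal F,\ \mathbb E_Q[f]\le\alpha\},\qquad\alpha\in[0,1].$$
For the family $\mathcal F_1$ of all measurable $[0,1]$-valued functions, $g$ is the Neyman–Pearson ROC curve.

KA prove two theorems on estimating $g$ in the uniform norm. Both assume that $L\triangleq dP/dQ$ is at most $B$. Their Theorem 4.1 treats $\mathcal F_1$, using likelihood ratios sampled under $Q$. Their Theorem 4.3 treats learnable families, using samples from both distributions and an optimization oracle. Both error bounds grow linearly in $B$. This is a serious cost, because $B$ is large whenever an event that is rare under $Q$ is common under $P$.

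We improve both theorems and prove matching lower bounds.

| Quantity | Guarantee from KA | This paper |
|---|---|---|
| Samples for $\mathcal F_1$, $L\le B$ | $2B^2\log(2/\delta)/\varepsilon^2$ | $(1+o(1))(B-1)\log(1/\delta)/(8\varepsilon^2)$ |
| Error for $\mathcal F_1$, bounded $\chi^2$-divergence | $O(n^{-1/4})$, with tuned truncation | $O(n^{-1/2})$, without tuning |
| Samples from $Q$, VC dimension $d$ | $O(B^2(d+\log\frac1\delta)/\varepsilon^2)$ | $\Theta(B(d\log B+\log\frac1\delta)/\varepsilon^2)$ |
| Oracle calls | $O(B/\varepsilon)$ | $\Theta(\varepsilon^{-1}\log(1+\sqrt{\varepsilon\log B}))$ |

Our contributions are as follows.

1. We identify the local rate for estimating the IPB over $\mathcal F_1$ at every pair $P\ll Q$, and attain it with one estimator (Theorems 1 and 2).
2. Under the assumption of KA, we find the asymptotic minimax sample complexity with its exact constant (Theorem 3).
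3. For learnable families, we give an algorithm whose sample sizes and number of oracle calls are all of optimal worst-case order (Theorems 4 and 5).

## 2 Properties of the Dual Representation

Throughout, $P\ll Q$, and $\mathcal F\subseteq\mathcal F_1$ is convex and contains $0$. We make the usual measurability assumption that suprema of empirical processes can be taken over countable subfamilies. The letters $c,C$ denote positive universal constants. All proofs are in Appendix A.

**The Lagrangian.** As in KA, let
$$h(\lambda)\triangleq\sup_{f\in\mathcal F}\big[\mathbb E_P[f]-\lambda\mathbb E_Q[f]\big],\qquad\lambda\ge0.$$
This function is convex, non-increasing and 1-Lipschitz, with values in $[0,1]$. For $\mathcal F_1$ it is the hockeystick divergence:
$$h(\lambda)=\mathbb E_Q(L-\lambda)_+=1-\mathbb E_Q\min\{L,\lambda\}.\tag{1}$$
For other families, (1) is an upper bound. In particular, $h(B)=0$ if $L\le B$.

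**Duality preserves uniform error.** The following standard fact lets us estimate $h$ in place of $g$.

**Proposition 1.** *For $\alpha\in[0,1]$ and $\lambda\ge0$,*
$$g(\alpha)=\inf_{\lambda\ge0}[h(\lambda)+\lambda\alpha],\qquad h(\lambda)=\sup_{\alpha\in[0,1]}[g(\alpha)-\lambda\alpha].$$
*Hence any two instances satisfy $\|g-g'\|_\infty=\|h-h'\|_\infty$. Restricting the infimum to $\lambda\le T$ increases it by at most $h(T)$.*

## 3 Toy Example: One Large Likelihood Ratio

The estimator of KA for $\mathcal F_1$ sorts $n$ sampled ratios in decreasing order, accumulates them, and divides by their total. A better analysis of this estimator would not give all our results, because the division is fragile.

Let $n\ge2$ and $L=1-1/n+n\,\mathrm{Bern}(n^{-2})$ under $Q$. Then $\mathbb E_QL=1$ and $\operatorname{Var}_QL\le1$. With probability greater than $1/(2n)$, exactly one observation is large. It then carries more than half of the total, so the estimate at $\alpha=1/n$ exceeds $1/2$. The true value is at most $2/n$.

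At $\delta=1/(2n)$, the normalized estimator therefore has constant error. The estimator below has error $O(\sqrt{\log n/n})$ at the same confidence.

## 4 Optimal Algorithms for IPBs

### Estimating the IPB over $\mathcal F_1$ for an arbitrary pair

In this setting an *estimator* is a possibly randomized function of $L_1,\dots,L_n$, the ratios at $n$ independent draws from $Q$. This is the information used by the algorithm of KA. We replace their normalization by a cap.

> **Algorithm 1 (capped weights).**
> 1. If $\frac1n\sum_iL_i>1$, choose $\tau$ with $\frac1n\sum_i\min\{L_i,\tau\}=1$. Otherwise set $\tau=\infty$.
> 2. Sort the weights $W_i=\min\{L_i,\tau\}$ as $W_{(1)}\ge\dots\ge W_{(n)}$.
> 3. Return the linear interpolation $\hat g$ of the points $\big(k/n,\ 1-\frac1n\sum_{j>k}W_{(j)}\big)$, $k=0,\dots,n$.

Let $v(t)\triangleq\operatorname{Var}_Q(\min\{L,t\})$, and define
$$\rho_{P,Q}(r)\triangleq\min_{t\ge1}\Big\{h(t)+\sqrt{2v(t)r}+\frac{tr}3\Big\}.$$

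**Theorem 1.** *Let $P\ll Q$, $\delta\in(0,1)$ and $r=\log(2/\delta)/n$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\hat g-g\|_\infty\le\rho_{P,Q}(r).$$
*If $\chi^2\triangleq\operatorname{Var}_QL$ is finite, then $\rho_{P,Q}(r)\le2\sqrt{\chi^2r}+r/3$. If $1<p\le2$ and $r\le1$, then $\rho_{P,Q}(r)\le3(\mathbb E_QL^p)^{1/p}r^{1-1/p}$.*

The algorithm needs neither $\delta$ nor any information about the tail of $L$. When $L\le B$, we have $\chi^2\le B-1$.

A lower bound cannot hold at a single pair, since an estimator could output that pair's boundary. We show instead that a substantial improvement at any pair forces a failure at a second one.

**Theorem 2.** *Let $P\ll Q$, $\delta\le1/8$ and $r=\log(2/\delta)/n\le1$. There is a pair $P'\ll Q'$ with the following property. Every estimator, under at least one of the two pairs, has uniform error greater than*
$$\tfrac1{200}\max\{\rho_{P,Q}(r),\rho_{P',Q'}(r)\}$$
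*with probability greater than $\delta$.*

### The exact constant for bounded ratios

When $B$ is known, we use $L-1$ as a control variate. A coefficient that is affine in $\lambda$ turns out to be minimax optimal.

> **Algorithm 2 (control variate).** For $\lambda\in[0,B]$, set
> $$\hat h(\lambda)=\frac1n\sum_{i=1}^n\Big[(L_i-\lambda)_+-\frac{3B+2-4\lambda}{4B}(L_i-1)\Big].$$
> Return $\hat g(\alpha)=\min_{0\le\lambda\le B}[\hat h(\lambda)+\lambda\alpha]$.

Let $n^*(B,\varepsilon,\delta)$ be the least $n$ for which some estimator satisfies $\Pr[\|\hat g-g\|_\infty>\varepsilon]\le\delta$ for all pairs with $L\le B$.

**Theorem 3.** *Suppose $L\le B$, where $B>1$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\|\hat g-g\|_\infty\le\sqrt{\frac{(B-1)\log(1/\delta)}{8n}}+8\sqrt{\frac{B-1}n}+\frac{B(2+\log(1/\delta))}n.\tag{2}$$
*Moreover, as $\varepsilon\to0$ and $\delta\to0$ at any relative speed,*
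$$n^*(B,\varepsilon,\delta)=(1+o(1))\,\frac{(B-1)\log(1/\delta)}{8\varepsilon^2},$$
*uniformly over $B\ge B_0$, for any fixed $B_0>1$.*

In this limit, the sample size guaranteed by KA is larger than necessary by a factor $16B^2/(B-1)$.

### Estimating the IPB over a learnable family

We now have $n_P$ samples from $P$ and $n_Q$ samples from $Q$, and we do not observe ratios. Let $H(\lambda)\triangleq\sup_{f\in\mathcal F}[\hat{\mathbb E}_Pf-\lambda\hat{\mathbb E}_Qf]$ be the empirical Lagrangian. As in KA, a query to the oracle returns $\tilde H(\lambda)$ with $|\tilde H(\lambda)-H(\lambda)|\le\varepsilon_{\rm opt}$. We choose the queries adaptively.

> **Algorithm 3 (adaptive grid).** The inputs are $\lambda_{\max}\ge2$ and $\eta\in(0,1]$. Query $0$, $1$ and $\lambda_{\max}$, and refine the cells $[0,1]$ and $[1,\lambda_{\max}]$. To *refine* $[a,b]$:
> 1. If $\tilde H(a)-\tilde H(b)\le\eta/2$, stop.
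> 2. Otherwise, if $b>2a>0$, query $m=\sqrt{ab}$, and refine $[a,m]$ and $[m,b]$.
> 3. Otherwise, query $m=(a+b)/2$. If $\frac12(\tilde H(a)+\tilde H(b))-\tilde H(m)>\eta/4$, refine $[a,m]$ and $[m,b]$.
>
> Return $\hat g(\alpha)=\min_\lambda[\tilde H(\lambda)+\lambda\alpha]$, with the minimum over all queried $\lambda$.

Write $\mathfrak R_n(S,\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(x_i)$ for the Rademacher complexity under $S$. The statistical terms of KA are
$$\varepsilon_S\triangleq2\mathfrak R_{n_S}(S,\mathcal F)+\sqrt{\log(4/\delta)/(2n_S)},\qquad S\in\{P,Q\}.$$
Our bound uses the smaller family $\mathcal F^{(T)}\triangleq\{f\in\mathcal F\mid\mathbb E_Qf\le2/T\}$. Define
$$\varepsilon_Q(T)\triangleq\min\Big\{T\varepsilon_Q,\ 4T\mathfrak R_{n_Q}(Q,\mathcal F^{(T)})+3\sqrt{T\log(4/\delta)/n_Q}\Big\},$$
$$N(\eta,B)\triangleq\eta^{-1}\log\big(1+\sqrt{\eta\log B}\big)\ \le\ \sqrt{\log B/\eta}.$$

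**Theorem 4.** *Suppose $\eta\ge16\varepsilon_{\rm opt}$. Algorithm 3 makes at most $C\,N(\eta,\lambda_{\max})$ oracle calls. For each $T\in[1,\lambda_{\max}]$, with probability at least $1-\delta$,*
$$\|\hat g-g\|_\infty\le\varepsilon_P+\varepsilon_Q(T)+h(T)+\eta+\varepsilon_{\rm opt}.$$
*If $\mathcal F$ is the convex hull of a class of indicators of VC dimension at most $d$, with $d\ge1$, then $\varepsilon_P+\varepsilon_Q(T)$ can be replaced by*
$$C\sqrt{\frac{d+\log(2/\delta)}{n_P}}+C\sqrt{\frac{T\,(d\log(2T)+\log(2/\delta))}{n_Q}}.\tag{3}$$

The theorem assumes no bound on $L$, and $T$ appears only in the analysis. If $L\le B\le\lambda_{\max}$, we can take $T=B$, so that $h(T)=0$. The term $\varepsilon_Q(B)$ is then never larger than the term $\lambda_{\max}\varepsilon_Q$ of KA, and overestimating $B$ has no statistical cost.

Taking $T=\lambda_{\max}=B$ and $\eta$ proportional to $\varepsilon$ matches the following lower bounds up to universal constants.

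**Theorem 5.** *Let $B\ge2$ and $0<\varepsilon\le1/40$.*

*(a) For each $d\ge1$, there is a finite class of indicators, containing $0$ and of VC dimension at most $d$, whose convex hull has the following property. If an estimator has uniform error at most $\varepsilon$ with probability at least $1-\delta\ge7/8$ for all pairs with $L\le B$, then*
$$n_P\ge c\,\frac{d+\log(1/\delta)}{\varepsilon^2},\qquad n_Q\ge c\,\frac{B\,(d\log B+\log(1/\delta))}{\varepsilon^2}.$$

*(b) Let $\mathcal F=\mathcal F_1$. Suppose a randomized algorithm accesses the pair only by submitting $\lambda$ and receiving $(\mathbb E_Qf,\mathbb E_Pf)$ for an exact maximizer $f$ of the population Lagrangian. If it has uniform error at most $\varepsilon$ with probability at least $2/3$ whenever $L\le B$, then it makes at least $c\,N(\varepsilon,B)$ calls in the worst case.*

## 5 Applications

**Comparing inference backends.** KA compare two deployments of a language model through products of per-token ratios, for which a useful bound $B$ is hard to obtain. Theorem 1 needs no such bound. For example, if $\log L$ is Gaussian with variance $s^2$, then $L$ is unbounded, but the error is at most $2\sqrt{(e^{s^2}-1)r}+r/3$.

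**Auditing group representation.** Groups described by shallow decision trees form a VC class. Taking its convex hull leaves the Lagrangian, and hence the oracle, unchanged. Suppose a generator $Q$ under-represents the population $P$ by a factor of at most $B$. By (3), the number of synthetic records needed to estimate the IPB of the convex hull grows at most as $B\log B$.

## 6 Related Work

The problem, the dual formulation and the baseline algorithms are due to KA. Hajek and Kang (2022) also estimate ROC curves from likelihood ratios, with guarantees in the weaker Lévy metric. Algorithm 1 agrees with their maximum likelihood estimator when $\frac1n\sum_iL_i\le1$. Beare and Kaji (2026) characterize weak convergence of the empirical Lorenz curve, which is a reflection of the normalized estimator.

Truncated weights (Ionides, 2008) and the control variate $L-1$ (Hesterberg, 1995) are classical in importance sampling. Block and Shetty (2026) characterize the worst-case sample complexity of estimating a normalizing constant through a truncated second moment closely related to $\rho_{P,Q}$. In our problem the normalization is known, the target is a whole curve, and the lower bound holds at every pair. The form of Theorem 2 follows the instance-wise lower bounds for mean estimation of Dang et al. (2023).

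For VC classes, the closest work is by Shi, Wang and Ma (2026). They build confidence bands for trade-off functions from relative deviation bounds, and prove lower bounds for half-lines that match up to logarithms. Those deviation bounds already give a square-root dependence on $B$, with $d\log n$ in place of $d\log B$. Theorems 4 and 5 determine the joint dependence on $B,d,\varepsilon,\delta$. Our localization uses the star-shape argument of Bartlett, Bousquet and Mendelson (2005).

Algorithm 3 belongs to the family of sandwich and chord algorithms (Rote, 1992; Daskalakis, Diakonikolas and Yannakakis, 2016), where the $\varepsilon^{-1/2}$ rate is classical. Our addition is the sharp joint dependence on $\varepsilon$ and $B$ for vertical error, attained with an inexact value oracle.

## 7 Concluding Remarks

We determined the cost of estimating an IPB in both settings introduced by KA. Two limitations remain.

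**Specific families.** Theorem 5(a) is a worst-case statement over VC classes. A particular class, such as shallow decision trees, may be easier. Outside the setting of Theorem 3, our bounds match only up to universal constants.

**Certificates.** The quantity $\rho_{P,Q}$ depends on the unknown pair. Theorem 1 gives a two-sided confidence band only when some tail information, such as a bound on $\chi^2$, is available.

## Appendix A. Omitted Proofs

We use the following published inequalities.

- **Bernstein** (Boucheron et al., 2013, Chapter 2). Let $X$ be a sum of $n$ i.i.d. centered variables with variance $\sigma^2$ and absolute value at most $U$. Then $\inf_{\theta>0}e^{-\theta x}\mathbb Ee^{\theta X}\le e^{-y}$ for $x=\sigma\sqrt{2ny}+Uy/3$.
- **Harris** (same chapter). Two bounded functions of independent real variables have non-negative covariance if both are non-decreasing in every coordinate, or both are non-increasing.
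- **Bousquet** (2002). Let $W$ be the supremum of $n$-sample averages over a family of centered functions with variance at most $\sigma^2$ and absolute value at most $U$. With probability at least $1-e^{-y}$,
$$W\le\mathbb EW+\sqrt{\frac{2(\sigma^2+2U\mathbb EW)y}n}+\frac{Uy}{3n}\le2\mathbb EW+\sigma\sqrt{\frac{2y}n}+\frac{4Uy}{3n}.$$
- **Li, Long and Srinivasan** (2001). Let $\beta,\gamma\in(0,1/2]$ and $n\ge C(d\log\frac1\beta+\log\frac1\delta)/(\gamma^2\beta)$. With probability at least $1-\delta$, all indicators in a class of VC dimension at most $d$ satisfy $|\hat{\mathbb E}f-\mathbb Ef|\le\gamma(\hat{\mathbb E}f+\mathbb Ef+\beta)$.
- **Bretagnolle–Huber.** Every event $E$ satisfies $\mu(E)+\mu'(E^c)\ge\frac12e^{-D_{\rm KL}(\mu\|\mu')}$.

Every law $\nu$ on $[0,\infty)$ with mean one is the law of a likelihood ratio: take $Q=\nu$ and $P(dx)=x\,\nu(dx)$. We use this to specify pairs in the lower bounds. We write $\boldsymbol\delta_x$ for the point mass at $x$.

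### A.1 Proofs for Section 2

*Proof of Proposition 1.* The formula for $h$ follows by exchanging the suprema over $f$ and over $\alpha\ge\mathbb E_Qf$. It gives $g(\alpha)\le h(\lambda)+\lambda\alpha$.

Since $\mathcal F$ is convex, $g$ is concave and non-decreasing. At $\alpha>0$ it therefore has a finite supergradient $\lambda\ge0$, for which equality holds. At $\alpha=0$, we have $g(0)=0$ and $h(\lambda)\le\mathbb E_Q(L-\lambda)_+\to0$ as $\lambda\to\infty$.

Both transforms are 1-Lipschitz in the uniform norm, which gives the equality of distances. Finally, for $\lambda>T$ we have $h(\lambda)+\lambda\alpha\ge T\alpha=[h(T)+T\alpha]-h(T)$. ∎

### A.2 Analysis of Algorithm 1

Let $m(t)=\mathbb E_Q\min\{L,t\}$ and $Z(t)=\frac1n\sum_i\min\{L_i,t\}-m(t)$. We begin with an instance of the maximal inequality of Newman and Wright (1982) for associated increments, and include its proof.

**Lemma A.1.** *For $T,y>0$, with probability at least $1-2e^{-y}$,*
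$$\sup_{0\le t\le T}|Z(t)|\le\sqrt{2v(T)y/n}+Ty/(3n).$$

*Proof.* Fix a sign, numbers $\theta,x>0$, and points $0\le t_1<\dots<t_k=T$. Put
$$X_j=\pm nZ(t_j),\qquad Y_j=e^{\theta X_j},\qquad A_j=\{\max_{i\le j}X_i>x\}.$$
The functions $Y_j\mathbb 1_{A_j}$ and $X_{j+1}-X_j$ are monotone in $(L_1,\dots,L_n)$ in the same direction, and the second is centered. Convexity and Harris's inequality give
$$\mathbb E[(Y_{j+1}-Y_j)\mathbb 1_{A_j}]\ge\theta\,\mathbb E[Y_j\mathbb 1_{A_j}(X_{j+1}-X_j)]\ge0.$$
Thus $\mathbb E[Y_{j+1}\mathbb 1_{A_{j+1}}]\ge\mathbb E[Y_j\mathbb 1_{A_j}]+e^{\theta x}\Pr[A_{j+1}\setminus A_j]$. By induction, $\Pr[A_k]\le e^{-\theta x}\mathbb Ee^{\pm\theta nZ(T)}$.

Since $Z$ is continuous, refining the points extends this bound to the supremum over $[0,T]$. Apply Bernstein's inequality for each sign. ∎

*Proof of Theorem 1.* The output $\hat g$ is concave, non-decreasing and piecewise linear. Hence $\hat g(\alpha)=\inf_{t\ge0}[\hat h(t)+t\alpha]$, where
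$$\hat h(t)\triangleq\max_k\big[\hat g(k/n)-tk/n\big]=1-\frac1n\sum_i\min\{W_i,t\}=\big(h(t)-Z(t)\big)_+.$$
The last equality uses (1) and the choice of $\tau$. It therefore suffices to bound $\|\hat h-h\|_\infty$.

Let $T$ attain the minimum defining $\rho_{P,Q}(r)$, and put $u=\sqrt{2v(T)r}+Tr/3$. By Lemma A.1, with probability at least $1-\delta$ we have $|\hat h-h|\le u$ on $[0,T]$. Beyond $T$, both functions lie in $[0,h(T)+u]$ by monotonicity. Thus $\|\hat h-h\|_\infty\le h(T)+u=\rho_{P,Q}(r)$.

For the $\chi^2$ bound, truncation is 1-Lipschitz, so $v(t)\le\chi^2$. The inequality $(x-a)_+\le x^2/(4a)$ gives $h(1+a)\le\chi^2/(4a)$ for $a>0$. Optimizing over $a$ yields
$$\rho_{P,Q}(r)\le(\sqrt2+1/\sqrt3)\sqrt{\chi^2r}+r/3\le2\sqrt{\chi^2r}+r/3.$$

For the moment bound, let $M=\mathbb E_QL^p\ge1$ and $t=(M/r)^{1/p}$. Then $h(t)\le Mt^{1-p}=rt$ and $v(t)\le Mt^{2-p}=rt^2$, so $\rho_{P,Q}(r)\le3rt$. ∎

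*Proof of Theorem 2.* Let $\nu$ be the law of $L$. We lower its mean by a perturbation that is hard to detect, and restore the mean with a distant atom.

**Choosing the scale.** The function $v$ is continuous and $v(t)\le t$. Hence there is a smallest $t\ge2$ with $v(t)\le rt^2$, and either $t=2$ or equality holds. Put $S=h(t)+rt$. Then $\rho_{P,Q}(r)\le2S$.

**Lowering the mean.** Let $\omega=r/16$ and $\phi(x)=(m(t)-\min\{x,t\})/(4t)$. We have $\mathbb E_\nu\phi=0$, $|\phi|\le1/4$ and $\mathbb E_\nu\phi^2\le r/16$. Writing $L=\min\{L,t\}+(L-t)_+$ shows that the probability measure $(1-\omega)(1+\phi)\nu+\omega\boldsymbol\delta_0$ has mean $1-D$, where
$$D=\omega+(1-\omega)\,\frac{v(t)+(t-m(t))h(t)}{4t}.$$
Now $t/2\le t-m(t)\le t$ and $\omega\le\min\{1/16,rt/32\}$. Also, either $\omega=rt/32$ or $v(t)=rt^2$. These facts give $S/32\le D\le S/3$.

**Restoring the mean.** By Proposition 1, $g(\zeta)\to0$ as $\zeta\to0$. Choose $\zeta\in(0,\omega]$ with $g(\zeta)<S/32-S/33$, and define the mean-one law
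$$\nu'=(1-\omega)(1+\phi)\nu+(\omega-\zeta)\boldsymbol\delta_0+\zeta\boldsymbol\delta_{D/\zeta}.$$
Primes will denote the quantities associated with $\nu'$. A test of size $\zeta$ supported on the new atom shows that $g'(\zeta)\ge D$. Hence $\|g-g'\|_\infty>S/33$.

Moreover, $h'(t)\le\frac54h(t)+D$ and $v'(t)\le\frac54v(t)+\omega t^2\le2rt^2$. It follows that $\rho_{P',Q'}(r)\le3S$.

**Testing.** Since $\nu'\ge(1-\omega)(1+\phi)\nu$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,
$$D_{\rm KL}(\nu\|\nu')\le2\omega+\mathbb E_\nu\phi^2<r/4.$$
No estimate is within $S/66$ of both curves. By Bretagnolle–Huber, the two probabilities of an error above $S/66$ sum to more than $\frac12(\delta/2)^{1/4}$, which is at least $2\delta$ for $\delta\le1/8$. Finally, $S/66\ge\max\{\rho_{P,Q}(r),\rho_{P',Q'}(r)\}/198$. ∎

### A.3 Analysis of Algorithm 2

Write $b=B-1$, and define
$$a_t=\frac{3B+2-4t}{4B},\qquad\psi_t(x)=(x-t)_+-a_tx+\frac14.$$
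The exact constant comes from the following pointwise inequality.

**Lemma A.2.** *For all $x,t\in[0,B]$, we have $16\,\psi_t(x)^2\le1+(B-2)x$. Consequently, $|\psi_t|\le B/4$ on $[0,B]$ and $\operatorname{Var}_Q\psi_t(L)\le b/16$.*

*Proof.* The function $s(x)=\frac14\sqrt{1+(B-2)x}$ is positive and concave on $[0,B]$. It agrees with the convex function $\psi_t$ at $0$ and $B$, where the values are $1/4$ and $b/4$. Hence $\psi_t\le s$.

The function $-\psi_t$ is affine on each side of $t$, so it remains to prove $-\psi_t(t)\le s(t)$. Set $u=t/B$, $z=4s(t)$ and $\bar z=1+(B-2)u>0$. Then $-4\psi_t(t)=4Bu(1-u)-\bar z$, and the claim becomes
$$4Bu(1-u)\le z+\bar z.$$
For $B=2$ this reads $8u(1-u)\le2$, which holds. For $B\ne2$, direct expansion gives
$$z^2-\bar z^2=(B-2)^2u(1-u),\qquad4B(z-\bar z)=(B-2)^2-(B-2z)^2.$$
Therefore $4Bu(1-u)=(z+\bar z)\cdot4B(z-\bar z)/(B-2)^2\le z+\bar z$.

The two consequences follow from $s\le B/4$ and $\mathbb E_QL=1$. ∎

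*Proof of Theorem 3.*

**Upper bound.** Let $W=\sup_{0\le t\le B}|\hat h(t)-h(t)|$. Since $h(B)=0$, Proposition 1 gives $\|\hat g-g\|_\infty\le W$. With $\bar L=\frac1n\sum_iL_i$, we have
$$\hat h(t)-h(t)=\frac1n\sum_i\psi_t(L_i)-\mathbb E_Q\psi_t(L)=(1-a_t)(\bar L-1)-Z(t).$$
Here $|1-a_t|\le5/4$ and $v(B)=\operatorname{Var}_QL\le b$. Integrating the tail bound of Lemma A.1 gives
$$\mathbb EW\le\tfrac54\sqrt{b/n}+\sqrt{2\pi b/n}+2B/(3n)\le4\sqrt{b/n}+B/n.$$
Apply Bousquet's inequality to the functions $\pm(\psi_t-\mathbb E_Q\psi_t(L))$, with $\sigma^2=b/16$, $U=B/2$ and $y=\log(1/\delta)$. This proves (2).

Now fix $\gamma>0$ and let $n\ge(1+\gamma)by/(8\varepsilon^2)$. The right side of (2) is at most
$$\varepsilon\big[(1+\gamma)^{-1/2}+O(y^{-1/2})+O(\varepsilon B/b)\big].$$
This is less than $\varepsilon$ for small $\varepsilon$ and $\delta$, uniformly over $B\ge B_0$.

**Lower bound.** Define a law $\nu_0$ and a function $\xi$ on three points:

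| $x$ | $0$ | $t_*=(B+2)/4$ | $B$ |
|---|---|---|---|
| $\nu_0(\{x\})$ | $\dfrac b{B+2}$ | $\dfrac{8b}{(B+2)(3B-2)}$ | $\dfrac1{3B-2}$ |
| $\xi(x)$ | $4/b$ | $-2B/b$ | $4$ |

Direct calculation shows that $\nu_0$ is a probability law with mean one, and that under $\nu_0$,
$$\mathbb E\xi=0,\qquad\mathbb E[L\xi]=0,\qquad\mathbb E[(L-t_*)_+\xi]=1,\qquad\mathbb E\xi^2=16/b.$$
Also $|\xi|\le4B_0/(B_0-1)$. Put $\varepsilon'=\varepsilon+\varepsilon^2$. For small $\varepsilon$, the measures $\nu_\pm=(1\pm\varepsilon'\xi)\nu_0$ are mean-one laws on $[0,B]$. Their Lagrangians differ by $2\varepsilon'$ at $t_*$, so $\|g_+-g_-\|_\infty>2\varepsilon$.

We use the classical change of measure from the midpoint of two hypotheses. Suppose an estimator achieves $(\varepsilon,\delta)$ with $n$ samples. The events $E_\pm=\{\|\hat g-g_\pm\|_\infty>\varepsilon\}$ cover the sample space. Fix a sign for which $E_\pm$ has probability at least $1/2$ under $\nu_0^n$.

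Let $X_i=-\log(1\pm\varepsilon'\xi(L_i))$ and $\Gamma=8n\varepsilon^2/b$. Since $\xi$ is uniformly bounded, Taylor expansion under $\nu_0$ gives
$$n\mathbb EX_1=(1+o(1))\Gamma,\qquad n\mathbb EX_1^2=(2+o(1))\Gamma.$$
By Chebyshev's inequality, $\sum_iX_i\le n\mathbb EX_1+2\sqrt{n\mathbb EX_1^2}$ with probability at least $3/4$ under $\nu_0^n$. Intersecting this event with $E_\pm$ and changing measure yields
$$\delta\ge\nu_\pm^n(E_\pm)\ge\tfrac14\exp\big(-(1+o(1))(\Gamma+2\sqrt{2\Gamma})\big).$$
Hence $\Gamma\ge(1-o(1))\log(1/\delta)$, uniformly over $B\ge B_0$. ∎

### A.4 Analysis of Algorithm 3

We bound the statistical error, the grid error and the number of calls separately.

**Statistical error.** Define
$$\Delta_P=\sup_{f\in\mathcal F}|\hat{\mathbb E}_Pf-\mathbb E_Pf|,\qquad\Delta_Q=\min\Big\{1,\ T\sup_{f\in\mathcal F^{(T)}}|\hat{\mathbb E}_Qf-\mathbb E_Qf|\Big\}.$$

**Lemma A.3.** *For all $\lambda\in[0,T]$, we have $|H(\lambda)-h(\lambda)|\le\Delta_P+\Delta_Q$.*

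*Proof.* Both Lagrangians lie in $[0,1]$, so we may assume $\Delta_Q<1$. The family $\mathcal F$ is closed under multiplication by scalars in $[0,1]$.

Suppose $\lambda\mathbb E_Qf>2$. Then $2f/(T\mathbb E_Qf)$ lies in $\mathcal F^{(T)}$ and has mean $2/T$, so its empirical mean is at least $1/T$. Thus $\lambda\hat{\mathbb E}_Qf\ge\lambda\mathbb E_Qf/2>1$. Both objectives are negative at $f$, so $f$ affects neither supremum.

For every other $f$, we have $(\lambda/T)f\in\mathcal F^{(T)}$, and hence $\lambda|\hat{\mathbb E}_Qf-\mathbb E_Qf|\le\Delta_Q$. The two objectives at $f$ therefore differ by at most $\Delta_P+\Delta_Q$. ∎

**Number of calls.** Like $h$, the function $H$ is convex, non-increasing and 1-Lipschitz, with values in $[0,1]$. The quantities tested in Steps 1 and 3 are within $2\varepsilon_{\rm opt}\le\eta/8$ of their exact values.

**Lemma A.4.** *Algorithm 3 makes at most $C\,N(\eta,\lambda_{\max})$ calls.*

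*Proof.* Let $J=\log_2\lambda_{\max}\ge1$. On any cell that continues past Step 1, $H$ drops by more than $\eta/3$. Thus at most $3/\eta$ such cells can have disjoint interiors.

A cell that reaches Step 2 at depth $k$ has $\log_2(b/a)=J2^{-k}>1$. The number of calls in Step 2 is therefore at most
$$\sum_{k\ge0:\ 2^k<J}\min\{2^k,3/\eta\}.$$
If $\eta J\le1$, this is at most $2J\le2\sqrt{J/\eta}$. Otherwise it is $O(\eta^{-1}\log(2\eta J))$.

Call a cell a *block* if it reaches Step 3 and none of its ancestors does. Blocks have disjoint interiors, and their number is $K\le\min\{3J,3/\eta\}$. Descendants of a block never reach Step 2. Each block $I$ has length $|I|\le1+\lambda$ for all $\lambda\in I$.

Let $\mu$ be the second derivative of $H$, viewed as a measure on $(0,\infty)$. Its mass is at most one, and $\int\lambda\,d\mu=\int_0^\infty(-H')\le1$. Hence $w(d\lambda)=(1+\lambda)\mu(d\lambda)$ has mass at most two. The gap between the chord and $H$ at the midpoint of $[a,b]$ equals
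$$\frac12\int_{(a,b)}\min\{\lambda-a,b-\lambda\}\,d\mu\le\frac{b-a}4\,\mu((a,b)).$$

If a cell at depth $k$ within a block $I$ is split, this gap exceeds $\eta/8$. Its interior therefore has $w$-mass greater than $2^k\eta/2$. With $A_I=2w(\operatorname{int}I)/\eta$, the number of split cells in $I$ is at most
$$\sum_{k\ge0}\min\{2^k,2^{-k}A_I\}\le4\sqrt{A_I}.$$
By Cauchy–Schwarz, the number of calls in Step 3 is at most
$$\sum_I\big(1+8\sqrt{A_I}\big)\le K+16\sqrt{K/\eta}=O\big(\min\{\sqrt{J/\eta},1/\eta\}\big).$$
Finally, $N(\eta,\lambda_{\max})$ has order $\sqrt{J/\eta}$ when $\eta J\le1$, and order $\eta^{-1}\log(2\eta J)$ otherwise. ∎

**Grid error.** The recursion is finite by Lemma A.4, so its terminal cells cover $[0,\lambda_{\max}]$.

**Lemma A.5.** *For all $\alpha\in[0,1]$,*
$$-\varepsilon_{\rm opt}\le\hat g(\alpha)-\min_{0\le\lambda\le\lambda_{\max}}[H(\lambda)+\lambda\alpha]\le\eta+\varepsilon_{\rm opt}.$$

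*Proof.* The lower bound is immediate. For the upper bound, we show that on each terminal cell the chord of $H$ exceeds $H$ by at most $\eta$.

If the cell stops at Step 1, the whole drop of $H$ is at most $5\eta/8$. If it stops at Step 3, the gap at the midpoint is at most $3\eta/8$. The gap is concave and non-negative, so its maximum is at most twice its midpoint value.

The chord plus $\lambda\alpha$ is affine in $\lambda$, so it is minimized at an endpoint of the cell. Both endpoints were queried. ∎

*Proof of Theorem 4.* Lemmas A.3 and A.5 and Proposition 1 give
$$\hat g\le g+h(T)+\Delta_P+\Delta_Q+\eta+\varepsilon_{\rm opt}.$$
For $\lambda>T$, we have $H(\lambda)\ge0\ge h(\lambda)-h(T)$. The same lemmas therefore give $\hat g\ge g-h(T)-\Delta_P-\Delta_Q-\varepsilon_{\rm opt}$. It remains to bound $\Delta_P$ and $\Delta_Q$, each with failure probability at most $\delta/2$.

Symmetrization and McDiarmid's inequality give $\Delta_P\le\varepsilon_P$ and $\Delta_Q\le T\varepsilon_Q$, as in KA. Alternatively, functions in $\mathcal F^{(T)}$ have variance at most $2/T$ under $Q$. Symmetrization and Bousquet's inequality, applied for each sign, give
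$$\Delta_Q\le4T\mathfrak R_{n_Q}(Q,\mathcal F^{(T)})+\min\{1,2a+\tfrac43a^2\},\qquad a=\sqrt{T\log(4/\delta)/n_Q}.$$
The last minimum is at most $3a$. Using whichever of the two deterministic bounds is smaller, we obtain $\Delta_Q\le\varepsilon_Q(T)$.

For (3), apply the inequality of Li, Long and Srinivasan with
$$\beta=1/(2T),\qquad\gamma=C\sqrt{T(d\log(2T)+\log(2/\delta))/n_Q}.$$
Its conclusion is preserved under convex combinations. If $\gamma\le1/2$, then every $f\in\mathcal F^{(T)}$ satisfies
$$|\hat{\mathbb E}_Qf-\mathbb E_Qf|\le2\gamma(2\mathbb E_Qf+\beta)\le9\gamma/T.$$
Thus $\Delta_Q\le9\gamma$, which is also trivially true if $\gamma>1/2$. The same argument under $P$, with $T=1$, bounds $\Delta_P$. ∎

### A.5 Lower Bounds for Learnable Families

We use the standard second-moment method for mixtures.

**Lemma A.6.** *Let $\xi_1,\dots,\xi_M$ be centered and pairwise orthogonal under a law $\mu$, with $|\xi_a|\le1$ and $\mathbb E_\mu\xi_a^2\le1/q$. Let $|\theta|\le1/2$. Suppose an $n$-sample test distinguishes $\mu$ from every $(1+\theta\xi_a)\mu$, with both error probabilities at most $\delta\le1/8$. Then*
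$$n\theta^2/q\ge\max\{\log M,\ \log(1/(4\delta))\}.$$

*Proof.* Consider the uniform mixture of the $n$-fold alternatives. By orthogonality, its $\chi^2$-divergence from $\mu^n$ is at most $M^{-1}(1+\theta^2/q)^n$. Its total variation distance from $\mu^n$ is at least $3/4$, so this divergence is at least one. This gives the first bound.

Each alternative has KL divergence at most $\theta^2/q$ from $\mu$. Bretagnolle–Huber gives the second bound. ∎

*Proof of Theorem 5(a).*

**The class.** For $q$ a power of two, let $V_q=\mathbb F_q^d\times\mathbb F_q$, with the uniform law $U_q$. For $a\in\mathbb F_q^d$, let $G_a=\{(x,\langle a,x\rangle)\mid x\in\mathbb F_q^d\}$. Each $G_a$ has mass $1/q$, and distinct sets intersect in mass $1/q^2$. Hence the $q^d$ functions $\xi_a=\mathbb 1_{G_a}-1/q$ satisfy the conditions of Lemma A.6.

Now let $q$ be the largest power of two that is at most $B$. The domain is the disjoint union of two components, $\{*\}\cup V_q$ and a copy of $V_2$. The class consists of the empty set, the sets $\{*\}\cup G_a$ in the first component, and the sets $G_a$ in the second.

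Suppose $d+1\ge2$ points were shattered. They lie in one component. None is $*$, since every non-empty set in the first component contains $*$. Write them as $(x_i,y_i)$. Some $x_i$ is a linear combination of the others. Two linear forms that agree at the other $x_j$ then agree at $x_i$. So the class cannot pick out both the whole set and the set without point $i$. The VC dimension is thus at most $d$.

**Samples from $Q$.** Set $\theta=20\varepsilon\le1/2$ and $\xi_a(*)=0$. On the first component, take
$$P=\boldsymbol\delta_*,\qquad Q_0=q^{-1}\boldsymbol\delta_*+(1-q^{-1})U_q,\qquad Q_a=(1-\theta\xi_a)Q_0.$$
All these pairs have $L\le q\le B$. Under $Q_0$, the sets $\{*\}\cup G_a$ have a common mass of at most $2/q$. Passing to $Q_a$ lowers the mass of the $a$-th set by $\theta(1-1/q)^2/q$ and leaves the others unchanged. Thus $h(q/2)$ increases by at least $\theta/8>2\varepsilon$.

By Proposition 1, the estimator distinguishes $Q_0$ from all $Q_a$. Samples from $P$ carry no information here. The $\xi_a$ still satisfy the conditions of Lemma A.6 under $Q_0$, and the lemma gives the bound on $n_Q$.

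**Samples from $P$.** On the second component, fix $Q=U_2$, and compare $P=U_2$ with $P_a=(1+\theta\xi_a)U_2$. Here $L\le2$, and $h(1)$ changes from $0$ to $\theta/4>2\varepsilon$. Lemma A.6 with $q=2$ gives the bound on $n_P$. ∎

*Proof of Theorem 5(b).* The oracle answers with the maximizer $\mathbb 1[L>\lambda]$. Let $\kappa$ be the worst-case number of calls, and let $J=\lfloor\log_2B\rfloor$.

**A hidden split.** Set
$$J'=\min\{J,\lfloor1/(40\varepsilon)\rfloor\},\qquad k=\lfloor(40\varepsilon J')^{-1/2}\rfloor\ge1,\qquad M=J'k.$$
Divide each interval $[2^j,2^{j+1}]$, $0\le j<J'$, into $k$ equal cells. The base law of $L$ gives mass $1/(Mx)$ to each cell center $x$, and the remaining mass to $0$. It has mean one.

For a cell of length $\ell$, form an alternative law by splitting its atom equally between $x-\ell/4$ and $x+\ell/4$. Queries outside the interior of that cell receive the same answers as before. However, $h(x)$ increases by
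$$\frac{\ell}{8Mx}\ge\frac1{16J'k^2}>2\varepsilon.$$

Under the base law, the interior of some cell is queried with probability at most $\kappa/M$. Under the corresponding alternative, the output is within $\varepsilon$ of the base curve, and hence wrong, with probability at least $2/3-\kappa/M$. Therefore
$$\kappa\ge M/3\ge c\min\{\sqrt{J/\varepsilon},1/\varepsilon\}.$$
Let $K=\lfloor1/(5\varepsilon)\rfloor$. If $J<8K$, then $\varepsilon J\le8/5$, and this bound proves the claim.

**Hidden scales.** Suppose $J\ge8K$, and let $R=\lfloor\sqrt{J/(2K)}\rfloor\ge2$. Partition $\{1,\dots,KR\}$ into $K$ consecutive groups of size $R$, and mark one index in each group. Give atom $j$ the masses
$$Q_j=\frac{(4R)^{-j}}K,\qquad P_j=\frac1{2KR}+\frac{\mathbb 1[j\text{ is marked}]}{2K}.$$
The $P_j$ sum to one, and we put the remaining $Q$-mass on an atom with ratio zero. The ratio $P_j/Q_j$ lies in $((4R)^{j-1},(4R)^j]$. Since $(4R)^{KR}\le2^{2KR^2}\le B$, all these pairs are admissible.

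The answer to a query in $[(4R)^{j-1},(4R)^j)$ is determined by $P_j$ and $\sum_{i>j}P_i$. It thus depends only on whether the mark in the group of $j$ lies before, at, or after $j$. Every query outside these intervals has a fixed answer. For fixed internal randomness, the algorithm therefore has at most $3^\kappa$ possible outputs.

By the Neyman–Pearson lemma, $g(\sum_{i\ge j}Q_i)=\sum_{i\ge j}P_i$. Distinct markings hence give curves at distance at least $1/(2K)>2\varepsilon$, so each output is correct for at most one marking. Averaging over the $R^K$ markings gives $3^\kappa\ge\frac23R^K$. We conclude that
$$\kappa\ge cK\log R\ge c'\varepsilon^{-1}\log(2\varepsilon J)\ge c''N(\varepsilon,B).\qquad∎$$
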